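# A Short Convergence Proof for Stochastic Variance-reduced Gradient Descent in Low-rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the linear convergence guarantee of Zhang, Wang and Gu (2017) for stochastic variance-reduced gradient descent in matrix sensing, with or without noise. The loss and the balancing penalty are treated as one least-squares problem for a quadratic map, and an elementary sum-of-squares identity replaces four imported matrix lemmas. The proof needs restricted isometry of order $2r$ rather than $4r$, and it halves the contraction factor. The original proof assumes that the iterates never leave a neighbourhood of the solution, and we show that the stated bound is false if this assumption is dropped. Our theorem gives the full bound under that assumption. It also gives the bound unconditionally if an escaping iterate is reset to the initial point. Finally, we estimate the probability of an escape.

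## 1 Introduction

In matrix sensing, a matrix $X^*\in\mathbb R^{d_1\times d_2}$ of rank $r$ is to be estimated from observations $y_k=\langle A_k,X^*\rangle+\epsilon_k$, $k=1,\dots,N$. Divide the observations into $n$ batches of size $b=N/n$, and let $i_1,\dots,i_b$ be the indices in batch $i$. For $Z=[U;V]\in\mathbb R^{(d_1+d_2)\times r}$, put

$$
\ell_i(Z)=\frac1{2b}\sum_{j=1}^b\big(\langle A_{i_j},UV^\top\rangle-y_{i_j}\big)^2,\qquad
f_i(Z)=\ell_i(Z)+\frac18\|U^\top U-V^\top V\|_F^2. \tag{1.1}
$$

Let $\mathcal L$ and $f$ be the averages of the $\ell_i$ and of the $f_i$. Zhang et al. (2017) minimize $f$ by stochastic variance-reduced gradient descent (SVRG). Their main result, Theorem 4.5, assumes restricted isometry and a good initial point. In the notation of Section 4, it asserts that the output after $S$ epochs satisfies

$$
\mathbb E\,d^2(\widetilde Z^S,Z^*)\le \rho^S d^2(\widetilde Z^0,Z^*)+\frac{15c_3\nu^2}{(1-\rho)\sigma_r}\Big(\frac{rd'}N+\frac{\eta\sigma_1rd'}b\Big) \tag{1.2}
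$$

with probability at least $1-c_3e^{-c_4d'}$ over the data.

Their proof estimates the loss and the penalty separately. It recombines them through the lifted matrix $ZZ^\top$, and then converts between errors in $Z$, $ZZ^\top$ and $UV^\top$. We work instead with the single quadratic map

$$
Q(Z)=\Big(UV^\top,\ \tfrac12(U^\top U-V^\top V)\Big). \tag{1.3}
$$

Expand $Q$ at the solution nearest to $Z$. In the squared norm of the linear term, the cross terms of the two components cancel exactly. The triangle inequality handles the quadratic term. Curvature and smoothness follow at once, and what remains is a scalar recursion.

One correction is unavoidable. The original proof takes it as an induction hypothesis that all iterates lie within $\sqrt{\sigma_r}/4$ of the solution set. It establishes only a contraction in expectation, which does not close that induction. In fact, (1.2) is false as an unconditional statement about the original algorithm (Section 6). Under the original hypotheses, we prove a stronger inequality in two forms:

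- For the original algorithm, it holds with the expectation restricted to runs that stay within $3\sqrt{\sigma_r}/4$ of the solution set. Under the assumption made in the original proof, this includes every run, and (1.2) follows.
- If an escaping iterate is reset to the initial point, it holds with no restriction.

Section 2 reviews earlier work, and Section 3 describes the algorithm. The results are stated in Section 4 and proved in Section 5, with the lemmas proved in Appendix A. Section 6 gives the counterexamples, and Section 7 concludes. The whole proof of the main theorem consists of Section 5.1 and Appendix A.

**Notation.** We write $\langle A,B\rangle=\mathrm{Tr}(A^\top B)$, $\mathrm{sym}(A)=(A+A^\top)/2$ and $d'=\max\{d_1,d_2\}$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$. The first $d_1$ rows of $K\in\mathbb R^{(d_1+d_2)\times r}$ form $K_U$, and the others form $K_V$. Except in Appendix A.2, $\mathbb E$ and $\mathbb P$ refer to the random choices of the algorithm, with the data fixed.

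## 2 Related Work

The closest work is Zhang et al. (2017), whose argument is the only one we know for this theorem. It imports a curvature bound for the penalty from Wang et al. (2016), an inner-product form of restricted isometry from Candès (2008), and two distance comparisons from Tu et al. (2015). Its noise estimate comes from Negahban and Wainwright (2011). We use none of these results. We do keep its outer structure: a curvature bound, a second-moment bound, and the summation over an epoch due to Johnson and Zhang (2013). Table 1 compares the two proofs.

Later analyses of factorized SVRG concern different algorithms. Wang et al. (2017) change the stochastic gradient and add projections. Zeng et al. (2018, 2021) treat positive semidefinite problems.

Several of our ingredients are known from deterministic analyses. Expanding in the optimally rotated error is standard, and Ge et al. (2017) use it systematically. Hessian lower bounds along such directions appear in Ma et al. (2017) and, with the penalty in (1.1), in Chen et al. (2019). Identity (A.3) is the cancellation behind such bounds, taken at an exact solution, and we claim no novelty for it. The simplification is that this identity and the triangle inequality suffice on a ball whose radius is a constant multiple of $\sqrt{\sigma_r}$. Among recent results on full gradient descent, the strong convexity approach of Cui and Xu (2026) uses a radius that shrinks with the condition number. Chen et al. (2026) allow overparameterization but need a sample size quadratic in the factor width.

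Restricting expectations to runs that stay in a basin is a common device; see Jin et al. (2016) and Fehrman et al. (2019). Resetting an escaping iterate goes back at least to Chen and Zhu (1986). Example 6.2 uses the rare-event divergence mechanism of Hutzenthaler et al. (2011).

| | Zhang et al. (2017) | This paper |
|---|---|---|
| Imported matrix lemmas | four | none |
| Error measures in the recursion | distance, product error, imbalance | distance |
| Order of restricted isometry | $4r$ | $2r$ |
| Contraction per epoch | $\rho$ | $\rho/2$ |
| Failure probability given by the proof | $Cne^{-cd'}$ | $2e^{-d'}$ |
| Iterates stay near the solution | assumed | enforced, or its probability bounded |

Table 1: The original proof and the present one.

## 3 The Algorithm

We state the method with an optional set $\mathcal C$ of permitted iterates. All random draws are uniform and independent.

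**Algorithm 1** (SVRG for matrix sensing)

**Input:** step size $\eta>0$, integers $m,S\ge1$, initial point $\widetilde Z^0$, closed set $\mathcal C$.

For $s=1,\dots,S$:

1. Set $Z^0=\widetilde Z^{s-1}$.
2. For $t=0,\dots,m-1$, draw $i\in\{1,\dots,n\}$ and set
$$
G^t=\nabla f_{i}(Z^t)-\nabla\ell_{i}(Z^0)+\nabla\mathcal L(Z^0),\qquad
Z^{t+1}=\begin{cases}Z^t-\eta G^t&\text{if this point is in }\mathcal C,\\ \widetilde Z^0&\text{otherwise (a reset).}\end{cases}
$$
3. Draw $\tau_s\in\{0,\dots,m-1\}$ and set $\widetilde Z^s=Z^{\tau_s}$.

**Output:** $\widetilde Z^S$.

When $\mathcal C$ is the whole space, this is exactly the algorithm of Zhang et al. (2017). We call it the *plain* algorithm. The iterates $Z^0,\dots,Z^{\tau_s}$ of epoch $s$ are called *retained*. The others have no effect on the output.

## 4 Main Theory

Let $X^*=\overline U\Sigma\overline V^\top$ be a compact singular value decomposition, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$. Put $\kappa=\sigma_1/\sigma_r$ and $Z^*=[\overline U\Sigma^{1/2};\overline V\Sigma^{1/2}]$.

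**Definition 4.1.** Let $d(Z,Z')=\min_R\|Z-Z'R\|_F$, where $R$ ranges over the $r\times r$ orthogonal matrices. Let $\mathbb B(u)=\{Z:d(Z,Z^*)\le u\}$.

**Definition 4.2.** A family of sensing matrices has the restricted isometry property of order $k$ ($k$-RIP) with parameter $\delta$ if, for every $X$ of rank at most $k$, the average of $\langle A,X\rangle^2$ over the family lies between $(1-\delta)\|X\|_F^2$ and $(1+\delta)\|X\|_F^2$.

**Assumption 4.3.** The $A_k$ are i.i.d. matrices with independent centered Gaussian entries of variance at most $2$. The noise is independent of them and satisfies $\|\epsilon\|_2\le2\nu\sqrt N$.

This covers both Gaussian ensembles used by Zhang et al. (2017). Their noise bound $2\nu\sqrt b$ implies ours, whether it is imposed on the whole vector or on each batch.

**Theorem 4.4.** Under Assumption 4.3, the following holds with probability at least $1-2e^{-d'}$ over the data. Suppose that the full sample has $2r$-RIP with parameter $1/16$, and that each batch has $2r$-RIP with parameter $\delta'\in(0,1)$. Let $\widetilde Z^0\in\mathbb B(\sqrt{\sigma_r}/4)$, and suppose that

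$$
\rho=15\kappa\Big(\frac1{\eta\sigma_1m}+384\eta\sigma_1(1+\delta')^2\Big)<1.
$$

With $c_3=2\cdot10^5$, put

$$
\Lambda_S=\Big(\frac\rho2\Big)^Sd^2(\widetilde Z^0,Z^*)+\frac{15c_3\nu^2}{\sigma_r}\Big(\frac{rd'}N+\frac{\eta\sigma_1rd'}b\Big).
$$

(a) For the plain algorithm, let $\mathcal E$ be the event that all retained iterates lie in $\mathbb B(3\sqrt{\sigma_r}/4)$. Then
$$
\mathbb E\big[d^2(\widetilde Z^S,Z^*)\mathbf 1_{\mathcal E}\big]\le\Lambda_S.
$$

(b) If $\mathbb B(\sqrt{\sigma_r}/4)\subseteq\mathcal C\subseteq\mathbb B(3\sqrt{\sigma_r}/4)$, then
$$
\mathbb E\,d^2(\widetilde Z^S,Z^*)\le\Lambda_S.
$$

**Remark 4.5.** The hypotheses of the original theorem imply ours, and $\Lambda_S$ is at most the right side of (1.2). The set $\mathcal C=\{Z:d(Z,\widetilde Z^0)\le\sqrt{\sigma_r}/2\}$ is admissible in (b) by the triangle inequality. It depends on $X^*$ only through $\sigma_r$, which already enters the choice of $\eta$ and $m$.

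The next result supplements part (a). It is not used in the proof of the theorem.

**Proposition 4.6.** In the setting of Theorem 4.4(a), and on the same event for the data, suppose also that $N\ge c_3\nu^2rd'/\sigma_r^2$. Then, for an absolute constant $C$,

$$
\mathbb P(\mathcal E^c)\le m(\eta\sigma_1)^2\Big(192(1+\delta')^2+\frac{CS\nu^2rd'}{b\sigma_r^2}\Big).
$$

**Remark 4.7.** Given $p\in(0,1]$, take $\eta\sigma_1=p/(12000\kappa(1+\delta')^2)$ and $m=\lceil30\kappa/(\eta\sigma_1)\rceil$. Then $\rho<1$ and $m=O(\kappa^2/p)$. Without noise, $\mathbb P(\mathcal E^c)\le p/2$ for every $S$. Noise adds a term $O(pS\nu^2rd'/(b\sigma_r^2))$. Whenever $\mathbb P(\mathcal E)\ge1/2$, part (a) also gives (1.2) for the conditional expectation given $\mathcal E$, with $c_3$ doubled.

## 5 Proofs of the Main Theory

Write $h(Z)=d(Z,Z^*)$ and $\beta=1+\delta'$. Given $Z$, let $W=Z^*R$ attain the minimum in Definition 4.1. Put $H=Z-W$, so that $\|H\|_F=h(Z)$. The noise enters only through

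$$
M_i=\frac1b\sum_{j=1}^b\epsilon_{i_j}A_{i_j},\qquad M_0=\frac1n\sum_{i=1}^nM_i,\qquad
\xi=r\|M_0\|_2^2,\qquad \xi'=\frac rn\sum_{i=1}^n\|M_i\|_2^2.
$$

### 5.1 Proof of Theorem 4.4

We use three lemmas, proved in Appendix A. The first two are deterministic and assume the RIP hypotheses of the theorem.

**Lemma 5.1** (Curvature). For $Z\in\mathbb B(3\sqrt{\sigma_r}/4)$,
$$
2\langle\nabla f(Z),H\rangle\ge\tfrac15\sigma_rh(Z)^2-3\xi.
$$

**Lemma 5.2** (Smoothness). For $Z\in\mathbb B(3\sqrt{\sigma_r}/4)$ and $1\le i\le n$, both $\|\nabla f_i(Z)\|_F^2$ and $\|\nabla\ell_i(Z)\|_F^2$ are at most
$$
128\beta^2\sigma_1^2h(Z)^2+64r\sigma_1\|M_i\|_2^2.
$$

**Lemma 5.3** (Noise). Under Assumption 4.3, with probability at least $1-2e^{-d'}$,
$$
\xi\le768\nu^2rd'/N\qquad\text{and}\qquad\xi'\le768\nu^2rd'/b.
$$

*Proof of Theorem 4.4.* We start with (b). Every iterate lies in $\mathcal C$, so Lemmas 5.1 and 5.2 apply to it. A reset cannot increase $h$, because points outside $\mathcal C$ have $h>\sqrt{\sigma_r}/4\ge h(\widetilde Z^0)$. Hence, with $H^t$ denoting the matrix $H$ of $Z^t$,

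$$
h(Z^{t+1})^2\le\|H^t-\eta G^t\|_F^2. \tag{5.1}
$$

Put $e_s=\mathbb E\,h(\widetilde Z^s)^2$. Within epoch $s$, put $x_t=\mathbb E\,h(Z^t)^2$. Then $x_0=e_{s-1}$ and $\frac1m\sum_{t<m}x_t=e_s$.

Given the past, $G^t$ has mean $\nabla f(Z^t)$. It equals $\nabla f_i(Z^t)$ minus the centered version of $\nabla\ell_i(Z^0)$. Centering does not increase a second moment, so Lemma 5.2 gives

$$
\mathbb E\|G^t\|_F^2\le2\mathbb E\|\nabla f_i(Z^t)\|_F^2+2\mathbb E\|\nabla\ell_i(Z^0)\|_F^2
\le256\beta^2\sigma_1^2(x_t+x_0)+256\sigma_1\xi'. \tag{5.2}
$$

Set

$$
a=\eta\sigma_r,\qquad\theta=256\beta^2\kappa\eta\sigma_1,\qquad\zeta=\frac{3\xi+256\eta\sigma_1\xi'}{\sigma_r}.
$$

Then $15\big(\frac1{am}+\theta\big)\le\rho<1$, and in particular $\theta<1/15$. Expand (5.1) and apply Lemma 5.1 and (5.2):

$$
x_{t+1}\le x_t-\tfrac15ax_t+a\theta(x_t+x_0)+a\zeta\le x_t-\tfrac2{15}ax_t+a\theta x_0+a\zeta.
$$

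Summing over $t<m$ and using $x_m\ge0$, we get

$$
e_s\le\frac{15}2\Big(\frac1{am}+\theta\Big)e_{s-1}+\frac{15}2\zeta\le\frac\rho2e_{s-1}+\frac{15}2\zeta.
$$

Therefore

$$
e_s\le(\rho/2)^se_0+15\zeta. \tag{5.3}
$$

On the event of Lemma 5.3 this proves (b), since $256\cdot768\le c_3$.

For (a), run the plain algorithm and the algorithm with $\mathcal C=\mathbb B(3\sqrt{\sigma_r}/4)$ on the same random draws. Their outputs agree on $\mathcal E$, so (a) follows from (b). ∎

### 5.2 Proof of Proposition 4.6

Use the coupling just described, and consider the algorithm with resets. Then $\mathcal E^c$ is the event that some retained iterate is produced by a reset. Let $I_t$ indicate a reset at step $t$, and put $\phi(Z)=(h(Z)-\sqrt{\sigma_r}/4)_+^2$. A reset lowers $\phi$ from more than $\sigma_r/4$ to zero.

Let $\lambda=0$ if $h(Z^t)\le\sqrt{\sigma_r}/4$, and let $\lambda=1-\sqrt{\sigma_r}/(4h(Z^t))$ otherwise. Then $\|\lambda H^t\|_F^2=\phi(Z^t)$ and $\|(1-\lambda)H^t\|_F\le\sqrt{\sigma_r}/4$. By the triangle inequality,

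$$
\phi(Z^{t+1})+\frac{\sigma_r}4I_t\le\phi(Z^t-\eta G^t)\le\|\lambda H^t-\eta G^t\|_F^2.
$$

The condition on $N$ gives $\xi\le\sigma_r^2/240$. Lemma 5.1 then shows that $\langle\nabla f(Z^t),H^t\rangle\ge0$ whenever $\lambda>0$. Thus

$$
\mathbb E\phi(Z^{t+1})+\frac{\sigma_r}4\mathbb EI_t\le\mathbb E\phi(Z^t)+\eta^2\mathbb E\|G^t\|_F^2.
$$

Sum over $t<\tau_s$, which is legitimate because $\tau_s$ is independent of the inner iterates. Then sum over $s$. Since $\phi(\widetilde Z^0)=0$, (5.2) gives

$$
\frac{\sigma_r}4\mathbb P(\mathcal E^c)\le256m\eta^2\sum_{s=1}^S\big(\beta^2\sigma_1^2(e_s+e_{s-1})+\sigma_1\xi'\big).
$$

By (5.3), $\sum_s(e_s+e_{s-1})\le3\sigma_r/16+30S\zeta$. By Lemma 5.3 and $\eta\sigma_1<1$, both $\zeta$ and $\xi'/\sigma_1$ are $O(\nu^2rd'/(b\sigma_r))$. Substitution completes the proof. ∎

## 6 Counterexamples

Both examples use the plain algorithm with $S=1$. The first refutes the unconditional form of (1.2) in the Gaussian model, whatever the absolute constants $c_3,c_4>0$ are.

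**Example 6.1.** Fix $X^*$ in a dimension with $c_3e^{-c_4d'}<1/2$, and use standard Gaussian sensing matrices. Fix $n$. By the law of large numbers, we can choose $b$ so that all the RIP hypotheses hold with parameter $1/32$ with probability at least $3/4$. Fix $\eta$ and $m\ge3$ with $\rho<1$. Let $\epsilon$ be $\nu/\sqrt n$ times a vector of independent random signs, so that $\|\epsilon\|_2=\nu\sqrt b$. Start at $\widetilde Z^0=Z^*$.

The first step gives $Z^1=Z^*+\nu K$, where $K$ does not depend on $\nu$ and is almost surely nonzero. By (A.1), in the notation introduced there,

$$
\langle G^1,K\rangle=2\nu^3|Q(K)|_i^2+O(\nu^2)\qquad(\nu\to\infty).
$$

The leading coefficient is positive by RIP and (A.4). So $d(Z^2,Z^*)$ has order $\nu^3$. The algorithm returns $Z^2$ with probability $1/m$. Hence the left side of (1.2) grows at least like $\nu^6$, while the right side is $O(\nu^2)$. For large $\nu$, the hypotheses hold and (1.2) fails with probability greater than $1/2$.

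The second example shows that RIP does not imply (1.2) even without noise.

**Example 6.2.** Let $d_1=d_2=r=b=1$, $n=2$, $X^*=1$ and $\epsilon=0$. Take $A_1^2=\gamma$ and $A_2^2=2-\gamma$, with $0<\gamma<1$. The full sample is an exact isometry, and $\delta'=1-\gamma$. Let $\eta=10^{-5}$, so that $\rho<1$ for all large $m$. Start at $\widetilde Z^0=[0.9;0.9]\in\mathbb B(1/4)$. Then $Z^t=[z_t;z_t]$, where

$$
z_{t+1}=z_t-\eta A_i^2(z_t^3-z_t)+0.171\,\eta(1-A_i^2).
$$

If $\gamma$ were zero, drawing $i=1$ repeatedly would give $z_T>4/\eta$ for some $T$. By continuity the same holds for some $\gamma>0$, which we fix. From then on, each draw of $i=2$ gives

$$
|z_{t+1}|\ge\eta|z_t|^3-3|z_t|\ge z_t^2.
$$

So for $m>T$, with probability at least $2^{-m}/m$, the output has norm at least $2^{2^{m-1-T}}$. The left side of (1.2) tends to infinity with $m$, while the right side stays bounded.

## 7 Conclusions

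One expansion of the map (1.3) supplies all the geometry needed to analyze SVRG for matrix sensing. It yields the guarantee of Zhang et al. (2017) with weaker isometry assumptions and half the contraction factor. Some control of escaping iterates is necessary, and either a reset or a restriction of the expectation provides it.

## A Proofs of Technical Lemmas

### A.1 Proofs of Lemmas 5.1 and 5.2

For a pair $p=(p_1,p_2)\in\mathbb R^{d_1\times d_2}\times\mathbb R^{r\times r}$, let $|p|^2=\|p_1\|_F^2+\|p_2\|_F^2$. For $1\le i\le n$, define

$$
\langle p,q\rangle_i=\frac1b\sum_{j=1}^b\langle A_{i_j},p_1\rangle\langle A_{i_j},q_1\rangle+\langle p_2,q_2\rangle.
$$

Let $\langle\cdot,\cdot\rangle_0$ be the average of these forms. Write $|p|_i^2=\langle p,p\rangle_i$ and $f_0=f$. The derivative of $Q$ at $Z=[U;V]$ is

$$
J_ZK=\big(K_UV^\top+UK_V^\top,\ \mathrm{sym}(U^\top K_U-V^\top K_V)\big).
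$$

Put $\Delta=Q(Z)-(X^*,0)$. By the chain rule, for $0\le i\le n$,

$$
\langle\nabla f_i(Z),K\rangle=\langle\Delta,J_ZK\rangle_i-\langle M_i,(J_ZK)_1\rangle. \tag{A.1}
$$

The first components of $\Delta$, $J_ZK$ and $Q(K)$ have rank at most $2r$. For any pair $p$ with this property, RIP and the duality of the spectral and nuclear norms give

$$
\tfrac{15}{16}|p|^2\le|p|_0^2\le\tfrac{17}{16}|p|^2,\qquad|p|_i^2\le\beta|p|^2,\qquad|\langle M_i,p_1\rangle|\le\sqrt{2r}\,\|M_i\|_2|p|. \tag{A.2}
$$

Both lemmas rest on the following estimate.

**Lemma A.1.** If $h=h(Z)\le\frac34\sqrt{\sigma_r}$, then
$$
|Q(H)|\le\tfrac38\sqrt{\sigma_r}\,h\qquad\text{and}\qquad\tfrac58\sqrt{\sigma_r}\,h\le|\Delta|\le2\sqrt{\sigma_1}\,h.
$$

*Proof.* For skew-symmetric $\Omega$, the function $t\mapsto\|Z-We^{t\Omega}\|_F^2$ is minimal at $t=0$. So $\langle W^\top H,\Omega\rangle=0$ for all such $\Omega$, and $W^\top H$ is symmetric.

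Put $P=W_U^\top H_U$ and $T=H_V^\top W_V$. Since $P+T^\top=W^\top H$ is symmetric, so is $P-T$. Hence

$$
J_WH=(H_UW_V^\top+W_UH_V^\top,\ P-T).
$$

Since $\langle H_UW_V^\top,W_UH_V^\top\rangle=\langle P,T\rangle$, the cross terms cancel:

$$
|J_WH|^2=\|H_UW_V^\top\|_F^2+\|W_UH_V^\top\|_F^2+\|P\|_F^2+\|T\|_F^2. \tag{A.3}
$$

The singular values of $W_U$ and $W_V$ lie in $[\sqrt{\sigma_r},\sqrt{\sigma_1}]$. Thus $\sigma_rh^2\le|J_WH|^2\le2\sigma_1h^2$.

For any $K$, we have $\|K_UK_V^\top\|_F^2=\langle K_U^\top K_U,K_V^\top K_V\rangle$, and therefore

$$
|Q(K)|=\tfrac12\|K^\top K\|_F. \tag{A.4}
$$

In particular, $|Q(H)|\le h^2/2\le\frac38\sqrt{\sigma_r}\,h$. Finally, $Q(W)=(X^*,0)$, so $\Delta=J_WH+Q(H)$. The triangle inequality gives both bounds on $|\Delta|$. ∎

*Proof of Lemma 5.1.* Put $D=J_ZH$. Since $Q$ is quadratic, $D=J_WH+2Q(H)=\Delta+Q(H)$. By (A.1), polarization and (A.2),

$$
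\begin{aligned}
2\langle\nabla f(Z),H\rangle&=|\Delta|_0^2-|Q(H)|_0^2+|D|_0^2-2\langle M_0,D_1\rangle\\
&\ge\Big(\tfrac{15}{16}|\Delta|^2-\tfrac{17}{16}|Q(H)|^2\Big)+\Big(\tfrac{15}{16}|D|^2-2\sqrt{2\xi}\,|D|\Big).
\end{aligned}
$$

By Lemma A.1, the first bracket is at least $\frac{15\cdot25-17\cdot9}{1024}\sigma_rh^2\ge\frac15\sigma_rh^2$. Minimizing over $|D|$ shows that the second is at least $-\frac{32}{15}\xi\ge-3\xi$. ∎

*Proof of Lemma 5.2.* Let $\|K\|_F=1$. We have $\|U\|_2,\|V\|_2\le\sqrt{\sigma_1}+h\le2\sqrt{\sigma_1}$. So each component of $J_ZK$ has norm at most $2\sqrt{2\sigma_1}$, and $|J_ZK|\le4\sqrt{\sigma_1}$. By (A.1), Cauchy–Schwarz, (A.2) and Lemma A.1,

$$
\langle\nabla f_i(Z),K\rangle\le\big(\beta|\Delta|+\sqrt{2r}\|M_i\|_2\big)|J_ZK|\le8\beta\sigma_1h+4\sqrt{2r\sigma_1}\,\|M_i\|_2.
$$

Maximize over $K$ and use $(u+v)^2\le2u^2+2v^2$. For $\ell_i$, omit the term $\langle p_2,q_2\rangle$ from the form $\langle\cdot,\cdot\rangle_i$. The same estimate applies. ∎

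### A.2 Proof of Lemma 5.3

The unit sphere of $\mathbb R^d$ has a $1/4$-net with at most $9^d$ points (Vershynin, 2010, Lemma 5.2). Take such nets in $\mathbb R^{d_1}$ and $\mathbb R^{d_2}$. Approximating the top singular vectors gives $\|A_1\|_2\le2\max|u^\top A_1v|$, with the maximum over the nets. Each $g=u^\top A_1v$ is centered Gaussian with variance at most $2$, so $\mathbb Ee^{g^2/8}\le\sqrt2$. Consequently

$$
\mathbb E\exp(\|A_1\|_2^2/32)\le\sqrt2\cdot81^{d'}\le e^{5d'}.
$$

Condition on $\epsilon$, which we may assume is nonzero, and let $\epsilon^i$ be its part in batch $i$. We can write $M_i=\|\epsilon^i\|_2\Gamma_i/b$, where each $\Gamma_i$ has the law of $A_1$. With the weights $w_i=\|\epsilon^i\|_2^2/\|\epsilon\|_2^2$, which sum to one,

$$
\xi'\le\frac{4\nu^2r}b\,Y,\qquad Y=\sum_{i=1}^nw_i\|\Gamma_i\|_2^2.
$$

By convexity, $\mathbb Ee^{Y/32}\le e^{5d'}$. Markov's inequality gives $Y\le192d'$ except with probability $e^{-d'}$. This proves the bound on $\xi'$. The same argument with one batch of size $N$ proves the bound on $\xi$. ∎

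## References

Candès, E. J. (2008). The restricted isometry property and its implications for compressed sensing. *Comptes Rendus Mathématique* 346, 589–592.

Chen, H.-F. and Zhu, Y.-M. (1986). Stochastic approximation procedures with randomly varying truncations. *Scientia Sinica, Series A* 29, 914–926.

Chen, J., Liu, D. and Li, X. (2019). Nonconvex rectangular matrix completion via gradient descent without $\ell_{2,\infty}$ regularization. arXiv:1901.06116.

Chen, Y., Zhang, J. and Zhang, L. (2026). Convergence rates of factorized gradient descent for overparameterized asymmetric matrix sensing with balancing regularization. arXiv:2610.19477.

Cui, C. and Xu, G. (2026). Convexity in disguise: A theoretical framework for nonconvex low-rank matrix estimation. arXiv:2605.05446.

Fehrman, B., Gess, B. and Jentzen, A. (2019). Convergence rates for the stochastic gradient descent method for non-convex objective functions. arXiv:1904.01517.

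Ge, R., Jin, C. and Zheng, Y. (2017). No spurious local minima in nonconvex low rank problems: A unified geometric analysis. arXiv:1704.00708.

Hutzenthaler, M., Jentzen, A. and Kloeden, P. E. (2011). Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. *Proceedings of the Royal Society A* 467, 1563–1576.

Jin, C., Kakade, S. M. and Netrapalli, P. (2016). Provable efficient online matrix completion via non-convex stochastic gradient descent. arXiv:1605.08370.

Johnson, R. and Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. *Advances in Neural Information Processing Systems* 26.

Ma, C., Wang, K., Chi, Y. and Chen, Y. (2017). Implicit regularization in nonconvex statistical estimation: Gradient descent converges linearly for phase retrieval, matrix completion, and blind deconvolution. arXiv:1711.10467.

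Negahban, S. and Wainwright, M. J. (2011). Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *Annals of Statistics* 39, 1069–1097.

Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M. and Recht, B. (2015). Low-rank solutions of linear matrix equations via Procrustes flow. arXiv:1507.03566.

Vershynin, R. (2010). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

Wang, L., Zhang, X. and Gu, Q. (2016). A unified computational and statistical framework for nonconvex low-rank matrix estimation. arXiv:1610.05275.

Wang, L., Zhang, X. and Gu, Q. (2017). A universal variance reduction-based catalyst for nonconvex low-rank matrix recovery. arXiv:1701.02301.

Zeng, J., Ma, K. and Yao, Y. (2018). Finding global optima in nonconvex stochastic semidefinite optimization with variance reduction. arXiv:1802.06232.

Zeng, J., Zha, Y., Ma, K. and Yao, Y. (2021). On stochastic variance reduced gradient method for semidefinite optimization. arXiv:2101.00236.

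Zhang, X., Wang, L. and Gu, Q. (2017). Stochastic variance-reduced gradient descent for low-rank matrix recovery from linear measurements. arXiv:1701.00481.
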